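# Gradient Ascent and Escape to Infinity in Binary Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow and gradient ascent with a small fixed step for the exact log likelihood of binary restricted Boltzmann machines, in the usual 0/1 parameters. Suppose that every hidden degree is at most two and that a finite maximizer exists, as it does for full-support data. Then every trajectory has finite length, and almost every trajectory converges to a global maximizer. Neither boundedness of the trajectory nor genericity of the data is assumed. A sample of size three shows that, without a finite maximizer, an open set of trajectories can miss the supremum. Degree two is the exact limit among architectures in which no hidden neighborhood of size two lies in one of size three. Once some degree exceeds two, an open set of data has open sets of trajectories that escape to infinity at a suboptimal likelihood, whatever the number of hidden units. For hidden degree at most three we also classify the architectures that have a finite maximizer for all full-support data. With one hidden unit on each triangle of a closed connected surface, this happens exactly when the number of triangles is divisible by four.

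## 1 Model and scope

An architecture consists of visible vertices $V=\{1,\dots,n\}$ and $m$ hidden units with neighborhoods $S_j\subseteq V$, repetitions allowed. The degree of unit $j$ is $|S_j|$. Put $s(z)=\log(1+e^z)$ and $\sigma=s'$. Summing out the binary hidden units gives the law

$$p_\theta(x)\propto e^{f_\theta(x)},\qquad f_\theta(x)=b\cdot x+\sum_j s(z_j(x)),\qquad z_j(x)=c_j+\sum_{i\in S_j}w_{ij}x_i \tag{1}$$

on $\{0,1\}^n$, where $\theta=(b,c,w)\in\mathbb R^P$. For a data law $\hat p$, let $\ell(\theta)=\sum_x\hat p(x)\log p_\theta(x)$.

Fix a step $0\le\alpha\le 1/P$. For $\alpha=0$, a *trajectory* is a solution of $\dot\theta=\nabla\ell(\theta)$. For $\alpha>0$, it is the piecewise linear path through the iterates $\theta_{k+1}=\theta_k+\alpha\nabla\ell(\theta_k)$, with $\theta(k\alpha)=\theta_k$. All statements cover both cases. A *trap* is a nonempty open set of initial points whose trajectories satisfy $\lim_{t\to\infty}\ell(\theta(t))<\sup\ell$.

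The AIM problem list [3, Problem 5.2] asks how the local optima of $\ell$ depend on the architecture and the sample size. Ferudun [5] proved that, at hidden degree at most two, all finite nonglobal critical points are strict saddles. That paper leaves the convergence of training and the paths with diverging parameters untreated. Such paths matter because a hidden unit can switch itself off by sending its bias to infinity, and the finite critical points do not reveal whether this happens.

Sections 2–4 prove that it never happens at degree at most two, provided a finite maximizer exists. Section 5 shows that traps can occur without this proviso. Section 6 constructs traps at every higher degree and every width. This classifies the trap-free architectures, for full-support data, among those with no neighborhood of size two inside one of size three. That class contains all trees and all architectures of constant hidden degree. Section 7 determines when finite maximizers always exist at degree at most three.

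The pair representation and the strict-saddle property come from [5]; softplus expansions are developed in [12]. Bounded gradient trajectories of analytic functions converge [1], and strict saddles are almost surely avoided [10]. Boundedness is the missing hypothesis, and proving it is our main task. The logarithmic time scale in Section 4 is familiar from the analysis of separable logistic regression [14]. The use of an auxiliary control function is in the spirit of [9]. Hidden units that stay on or off are well known in practice [7], and gradient dynamics for a variational-inference objective are studied in [8]. Section 7 uses the description of tensors of nonnegative rank two in [2]. The models with three visible units and one or two hidden units, including their boundary maximizers, were analyzed in [4, 13].

## 2 The pair map near infinity

In Sections 2–5 all hidden degrees are at most two. Let $E$ be the set of neighborhoods of size two. A unit on $e=\{i,k\}$ with bias $c$ and weights $u,v$ adds to $f_\theta$ an affine function and the term $Jx_ix_k$, where

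$$\begin{aligned}J(c,u,v)&=s(c+u+v)-s(c+u)-s(c+v)+s(c)\\&=uv\int_0^1\!\!\int_0^1 s''(c+au+a'v)\,da\,da'.\end{aligned} \tag{2}$$

Thus $J$ has the sign of $uv$. It takes every real value, as the curves $(-a,a,a)$ and $(0,a,-a)$ show. Put

$$h_i=b_i+\sum_{j:\,i\in S_j}[s(c_j+w_{ij})-s(c_j)],\qquad J_e=\sum_{j:\,S_j=e}J_j .$$

The model is then the full exponential family with statistics $T=((x_i)_{i\in V},(x_ix_k)_{\{i,k\}\in E})$ and natural parameter $\eta=(h,(J_e))$. In these coordinates the score is $g=\mathbb E_{\hat p}T-\mathbb E_\eta T$ and the Hessian is $-\operatorname{Cov}_\eta(T)\prec0$. A finite maximizer exists exactly when $\mathbb E_{\hat p}T$ is interior to the convex hull of the values of $T$ [6]. In that case the superlevel sets in $\eta$ are compact. Full-support data always satisfy this condition.

For one unit write $\sigma_{00},\sigma_{10},\sigma_{01},\sigma_{11}$ for the four values of $\sigma(z)$, and set

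$$\omega=\max\sigma_{xy}-\min\sigma_{xy},\qquad \phi=|J_u|+|J_v|,\qquad q=e^{-|c|}.$$

The symbol $\asymp$ means equality up to positive constant factors.

**Lemma 2.1.** *The following hold, with absolute constants in (a)–(c).*

(a) *$|\nabla J|\asymp\omega$ and $\min(|J|,1)\le8\omega$.*

(b) *If $\omega\le1/4$, then*
$$|J|\le8\omega,\qquad |J|\le C\omega^2/q,\qquad |J+\operatorname{sgn}(c)J_c|\le2(q+\omega)|J|.$$

(c) *If $\omega\le1/4$, $J\ne0$ and $\phi\le\varepsilon|J|$ with $\varepsilon$ sufficiently small, then $J>0$ and*
$$0\le\log(q/J)\le C(\varepsilon+q).$$

(d) *If $|u|,|v|\le R$, then $|J_c|\le C_R\,\phi$.*

*Proof.* Since $s(-z)=s(z)-z$, the function $J$ is even. We may therefore assume $c\le0$, so that $q/2\le\sigma_{00}\le\min(q,1/2)$. The identities

$$J_u=\sigma_{11}-\sigma_{10},\qquad J_v=\sigma_{11}-\sigma_{01},\qquad J_u+J_v-J_c=\sigma_{11}-\sigma_{00}$$

give $|\nabla J|\asymp\omega$. If $\omega\le1/4$, all four values are at most $3/4$, and $s=-\log(1-\sigma)$ gives $|J|\le8\omega$. This proves (a) and the first bound in (b).

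The second bound follows from the first if $\omega>q/4$. Otherwise all four values lie in $[q/4,5q/4]$, so $|u|,|v|\le16\omega/q$, and we apply (2) with $s''\le5q/4$. For the third bound, differentiate (2) in $c$ and use $s'''=(1-2\sigma)s''$. The same calculation shows that $|J_c|\le|J|$ always.

Next,

$$e^J-1=\frac{q(e^u-1)(e^v-1)}{(1+e^{c+u})(1+e^{c+v})},\qquad J_u=\frac{qe^u(e^v-1)}{(1+e^{c+u})(1+e^{c+u+v})}.$$

Under the hypotheses of (c) or (d), the denominators and $J$ are bounded. Hence $|J|\asymp|1-e^{-u}|\,|J_u|$, and likewise for $v$. This gives (d). In case (c) it forces $e^u,e^v\le C\varepsilon$. Then $q(1-C\varepsilon)\le e^J-1\le q$, and (c) follows. ∎

Write $g_V=(g_i)_{i\in V}$. For a unit on $e=\{i,k\}$, the chain rule gives

$$\begin{gathered}\partial_{b_i}\ell=g_i,\qquad \partial_u\ell=g_eJ_u+g_i\sigma_{10},\qquad\partial_v\ell=g_eJ_v+g_k\sigma_{01},\\ \partial_c\ell=g_eJ_c+O(\omega|g_V|).\end{gathered} \tag{3}$$

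The derivatives for units of degree at most one are $O(|g_V|)$. Consequently, uniformly in $\theta$,

$$|\nabla\ell|\asymp|g_V|+\sum_{e\in E}|g_e|\sum_{j:\,S_j=e}\omega_j. \tag{4}$$

## 3 The limiting visible law

For any architecture,

$$\nabla^2\ell=(\mathbb E_{\hat p}-\mathbb E_{p_\theta})\nabla^2f_\theta-\operatorname{Cov}_{p_\theta}(\nabla f_\theta).$$

The entries of $\nabla f_\theta$ lie in $[0,1]$, and $0\preceq\nabla^2f_\theta\preceq(P/4)I$. Each of the two terms therefore has norm at most $P/4$. Along a trajectory, at almost every time,

$$\nabla\ell(\theta(t))=(I+B(t))\,\dot\theta(t),\qquad \|B(t)\|\le\tfrac12 . \tag{5}$$

Here $B(t)$ is the integral of the Hessian from the last iterate to time $t$, and $B=0$ for the flow.

Put $G(t)=|\nabla\ell(\theta(t))|$. By (5), $G\asymp|\dot\theta|$ and $\dot\ell\ge|\dot\theta|^2/2$. Since $\ell\le0$, the likelihood increases to a limit $\ell_\infty$. Let $\Delta(t)=\ell_\infty-\ell(\theta(t))$. The Hessian bound gives $|\dot G|\le CG$, so

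$$G(t)^2\le C\int_t^{t+1}G^2\le C\Delta(t)\longrightarrow0. \tag{6}$$

For $A\subseteq E$, consider the submodel in which $J_e=0$ for $e\notin A$. Its closure contains exactly one law $p_A$ with the empirical node means and the empirical pair moments on $A$. This is the extended maximum-likelihood estimate [6].

**Proposition 3.1.** *At hidden degree at most two, for every data law and every trajectory, $p_{\theta(t)}$ converges to some $p_A$.*

*Proof.* Suppose $p_{\theta(t_k)}\to p$ with $t_k\to\infty$, and let $A$ consist of the pairs whose score vanishes at $p$. By (4) and (6), the node scores vanish at $p$, and $\omega_j(t_k)\to0$ for all units on pairs outside $A$. Lemma 2.1(a) gives $J_e(t_k)\to0$ for these pairs. Setting these coefficients to zero does not change the limit, so $p=p_A$. The set of limit points is finite and connected, hence a single point. ∎

Assume from now until the end of Section 4 that a finite maximizer exists, and fix a trajectory. Constants may depend on this trajectory, and estimates are asserted for large $t$.

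The path $\eta(t)$ is bounded, so it converges to some $\eta^*$. Let $\gamma$ be the score at $\eta^*$, and put $\xi=\eta-\eta^*$ and $\Sigma=\operatorname{Cov}_{\eta^*}(T)$. The preceding proof shows that $\gamma_V=0$ and $\gamma_eJ_e^*=0$. Define

$$\kappa_e=\begin{cases}0,&J_e^*\ne0,\\ 1/2,&J_e^*=\gamma_e=0,\\ 1,&\gamma_e\ne0.\end{cases}$$

Call the nodes and the pairs with $\kappa_e=0$ *regular* coordinates.

**Lemma 3.2.** *Regular coordinates satisfy $|g_a|\le CG$. Units on pairs with $\kappa_e=1$ satisfy $\omega_j+|J_j|\le CG$. Moreover,*

$$|\xi|^2\le CG,\qquad \Delta=-\sum_e\kappa_eg_eJ_e+O(G^{3/2}),\qquad G\le Ct^{-1/2}. \tag{7}$$

*Proof.* Since $J_e$ is bounded, Lemma 2.1(a) gives $|J_e|\le C\sum_{S_j=e}\omega_j$. Together with (4) and Lemma 2.1(b), this proves the first two assertions, and also $|g_eJ_e|\le CG$ for every $e$. Each term of $(\gamma-g)\cdot\xi$ is therefore $O(G)$. Local strong concavity gives $|\xi|^2\le CG$.

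By the trapezoid rule, $\Delta=-\frac12(g+\gamma)\cdot\xi+O(|\xi|^3)$. Regular coordinates contribute $O(G^{3/2})$. When $\kappa_e=1$, replacing $\gamma_e$ by $g_e$ costs $O(G^{3/2})$. This proves the formula for $\Delta$.

In particular $\Delta\le CG$. Thus $\dot\Delta\le-\Delta^2/C$ and $\Delta\le C/t$, and (6) gives the last bound. ∎

The bound $\Delta\le C/t$ still allows the parameters to drift like $\log t$. Such a drift does occur in Sections 5 and 6, so excluding it here requires a finer argument.

## 4 Convergence of all trajectories

Let $\mathcal U$ be the set of units on pairs with $\kappa_e>0$. In a formula containing both $j$ and $e$, it is understood that $e=S_j$, and we write $\kappa_j=\kappa_e$. Put $\tau=\log t$. In this section a prime denotes $d/d\tau$, and differential statements hold almost everywhere.

For a large constant $K$, define

$$F(r)=\begin{cases}r,&r\le K,\\ K+2-2e^{-(r-K)/2},&r\ge K,\end{cases}\qquad r_j=\kappa_j\tau-|c_j|.$$

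Let $\lambda_j\in(0,1]$ be the slope of $F$ at $r_j$, and put $\delta_j=e^{-K/2}\lambda_j=e^{-\max(r_j,K)/2}$. Our control function is

$$\mathcal L=-t\Delta+\sum_{j\in\mathcal U}\kappa_jF(r_j). \tag{8}$$

It is bounded above.

At a given time, call a pair with $\kappa_e=1/2$ *steep* if one of its units satisfies $\sqrt t\,\omega_j\delta_j>1$. No other pair is steep. Call $j\in\mathcal U$ *dormant* if $r_j\le K$ and its pair is not steep. Let $\mathcal S$ be the set of dormant units, and put

$$\nu_j=-|c_j|',\qquad Q=|\theta'|^2-\sum_{j\in\mathcal S}\nu_j^2,\qquad \mathcal D=Q+\sum_{j\in\mathcal S}(\nu_j+\kappa_j)^2+\sum_{j\in\mathcal U\setminus\mathcal S}\lambda_j .$$

Thus $Q$ is the squared speed, in logarithmic time, of all parameters except the dormant biases.

**Lemma 4.1.** *If $K$ is large enough, then $\mathcal L'\ge\mathcal D/32-Ct^{-1/2}$ for large $t$.*

*Proof.* In this proof, dependence of a constant on $K$ is shown by a subscript. Put $W=\sqrt{1+\mathcal D}$, so that $tG\asymp|\theta'|\le CW$.

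*Dormant units.* These satisfy $q_j+\omega_j=O_K(t^{-1/2})$. Indeed, $q_j=e^{r_j}t^{-\kappa_j}$. The bound on $\omega_j$ comes from the definition of steepness when $\kappa_j=1/2$, and from Lemma 3.2 when $\kappa_j=1$.

In the formula $\partial_{c_j}\ell=\sum_x(\hat p-p_\theta)(x)\sigma(z_j(x))$, one may replace $\sigma(z_j)$ by $-\sigma(-z_j)$. Differentiating whichever version is small shows that the row of $c_j$ in the Hessian is $O_K(t^{-1/2})$. The same holds for its row and column in $B$, because $z_j$ changes by a bounded amount during one step. Hence (5) gives

$$t^2\dot\ell\ge\sum_{j\in\mathcal S}\nu_j^2+\tfrac12Q-O_K(t^{-1/2}W^2). \tag{9}$$

Combining (5) with (3), (4) and Lemma 2.1(b) gives

$$tg_eJ_j=\nu_j+O_K(t^{-1/2}W)\qquad(j\in\mathcal S). \tag{10}$$

Put $X_j=t|g_e|\phi_j$ for dormant $j$, and $X_j=t|g_e|\omega_j$ for the other units in $\mathcal U$. Applying (5) to all coordinates other than the dormant biases, and then (3), we obtain

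$$X_j\le C\sqrt Q+O_K(t^{-1/2}W)\qquad(j\in\mathcal U). \tag{11}$$

*The other units.* Suppose $e$ is steep, as witnessed by $j$. Since $\sqrt t\,|J_e|\le\sqrt t\,|\xi|\le CW$, we have

$$\sqrt t\,|g_e|\le\delta_jX_j,\qquad t|g_eJ_e|\le C\delta_jX_jW. \tag{12}$$

Suppose instead that $e$ is not steep and $j\in\mathcal U\setminus\mathcal S$. Then $r_j>K$, so $q_j=\delta_j^{-2}t^{-\kappa_j}$. If $\kappa_j=1/2$, we have $\omega_j\le t^{-1/2}/\delta_j\le t^{-1/4}$, and Lemma 2.1(b) gives $|J_j|\le C\delta_j\omega_j$. If $\kappa_j=1$, then $|g_e|\asymp1$, and the same lemma gives $t|g_eJ_j|\le C\delta_j^2X_j^2$. Since $X_j\le CtG\le CW$, in both cases

$$t|g_eJ_j|\le C\delta_jX_jW. \tag{13}$$

For $j\in\mathcal U\setminus\mathcal S$ we have $\lambda_j\sqrt Q\,W\le\sqrt{\lambda_jQ}+\sqrt{Q\mathcal D}\le2\mathcal D$. By (11),

$$\delta_jX_jW\le Ce^{-K/2}\mathcal D+O_K(t^{-1/2}W^2).$$

Substituting (10), (12) and (13) in (7) now yields

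$$-t\Delta\ge\sum_{j\in\mathcal S}\kappa_j\nu_j-Ce^{-K/2}\mathcal D-O_K(t^{-1/2}W^2). \tag{14}$$

*Completing the squares.* Differentiation of (8) gives

$$\mathcal L'=-t\Delta+t^2\dot\ell+\sum_{j\in\mathcal U}\kappa_j\lambda_j(\kappa_j+\nu_j).$$

Insert (9) and (14). A dormant unit has $\lambda_j=1$ and contributes exactly $(\nu_j+\kappa_j)^2$. For the other units, use $\sum_{j\in\mathcal U\setminus\mathcal S}\nu_j^2\le Q$ and

$$\tfrac13\nu_j^2+\kappa_j\lambda_j(\kappa_j+\nu_j)\ge\kappa_j^2\big(\lambda_j-\tfrac34\lambda_j^2\big)\ge\lambda_j/16 .$$

This leaves $Q/6$ unused. Therefore

$$\mathcal L'\ge\big(\tfrac1{16}-Ce^{-K/2}\big)\mathcal D-O_K\big(t^{-1/2}(1+\mathcal D)\big).$$

Choose $K$ large, and then $t$ large. ∎

Fix such a $K$, and put $\beta=\mathcal D+t^{-1/2}$. Since $\mathcal L$ is bounded above and $t^{-1/2}$ is integrable in $\tau$, it has a finite limit $\mathcal L_\infty$, and

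$$\int_\tau^\infty\beta\le C(\mathcal L_\infty-\mathcal L)+Ct^{-1/2}. \tag{15}$$

**Lemma 4.2.** *For large $t$, $\mathcal L_\infty-\mathcal L\le C\beta$.*

*Proof.* We show that there is a finite set $\mathcal V\subset\mathbb R$ such that, whenever $\beta$ is sufficiently small,

$$v-C\beta\le\mathcal L\le v+C\sqrt\beta\qquad\text{for some }v\in\mathcal V. \tag{16}$$

This suffices. If $\beta$ is below a small fixed constant and $t$ is large, then (16) and $\mathcal L\to\mathcal L_\infty$ force $v=\mathcal L_\infty$. If $\beta$ exceeds that constant, the assertion is trivial.

Let $\beta$ be small. Then $tG=O(1)$, and $X_j=O(\sqrt\beta)$ for $j\in\mathcal U$. Every $j\in\mathcal U\setminus\mathcal S$ has $\lambda_j\le\beta$, so

$$F(r_j)=K+2+O(\beta),\qquad \delta_jX_j=O(\beta^{3/2}). \tag{17}$$

For $j\in\mathcal S$, equation (10) gives

$$tg_eJ_j=-\kappa_j+O(\sqrt\beta). \tag{18}$$

Hence $\phi_j/|J_j|=O(\sqrt\beta)$. By Lemma 2.1(c), the number $a_j=t^{\kappa_j}J_j$ is positive, and

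$$0\le r_j-\log a_j\le C\sqrt\beta. \tag{19}$$

The sign in (19) is the source of the stronger lower bound in (16). By (17) and (19), it remains to prove that $-t\Delta+\sum_{\mathcal S}\kappa_j\log a_j$ is within $O(\beta)$ of a fixed finite set.

The vector $\zeta=\sqrt t\,\xi$ is bounded by (7). Taylor expansion gives

$$-t\Delta=\sum_{\kappa_e=1}t\gamma_eJ_e-\tfrac12\zeta^\top\Sigma\zeta+O(t^{-1/2}),\qquad \sqrt t\,(g-\gamma)=-\Sigma\zeta+O(t^{-1/2}).$$

On a pair with $\kappa_e=1$, the nondormant units contribute $O(\beta)$ to the first sum, by (13) and (17). A dormant unit has $\gamma_ea_j=-1+O(\sqrt\beta)$ by (18), whence

$$\gamma_ea_j+\log a_j=-1-\log|\gamma_e|+O(\beta).$$

It remains to treat the quadratic term together with the dormant units having $\kappa_j=1/2$. We assign each coordinate of $\zeta$ to one of three classes.

- *Loaded* coordinates are the pairs with $\kappa_e=1/2$ that carry a dormant unit. Here $a_j\le e^K$ and $\sqrt t\,g_e=O(1)$. By (18), both $a_j$ and $\sqrt t\,|g_e|$ are bounded away from zero. Then (13) and (17) give $\zeta_e=\sum_{j\in\mathcal S,\,S_j=e}a_j+O(\beta)$.
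- *Free* coordinates satisfy $(\Sigma\zeta)_a=O(\sqrt\beta)$. We place here the regular coordinates, by Lemma 3.2, and the steep pairs, by (12) and (17).
- *Frozen* coordinates satisfy $\zeta_a=O(\beta)$. We place here the pairs with $\kappa_e=1$, by Lemma 3.2.

Each remaining pair has $\gamma_e=0$ and, by (13) and (17), $|\sqrt t\,g_e\,\zeta_e|=O(\beta^{3/2})$. It is free if $\sqrt t\,|g_e|\le\sqrt\beta$, and frozen otherwise.

Regard the free coordinates and the positive numbers $a_j$ on loaded pairs as variables. Form $\tilde\zeta$ from them by putting zero in the frozen coordinates and $\sum a_j$ in the loaded ones. Define

$$\Gamma=-\tfrac12\tilde\zeta^\top\Sigma\tilde\zeta+\tfrac12\sum\log a_j .$$

Only finitely many functions $\Gamma$ arise in this way. Each has negative definite Hessian and compact superlevel sets, so it has a unique maximizer.

The current values of the variables lie in a fixed compact subset of the domain, and there $\tilde\zeta=\zeta+O(\beta)$. The derivatives of $\Gamma$ in the free coordinates are $O(\sqrt\beta)$. By (18), so are

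$$\partial_{a_j}\Gamma=\frac{tg_eJ_j+1/2}{a_j}+O(\beta).$$

Strong concavity on a compact convex set containing the current point and the maximizer gives $\Gamma=\max\Gamma+O(\beta)$. This proves (16). ∎

**Theorem 4.3.** *Suppose every hidden degree is at most two and $\ell$ has a finite maximizer. Then every trajectory has finite length and converges to a critical point. For Lebesgue-almost every initial point, the limit is a global maximizer.*

*Proof.* Put $Y(\tau)=\int_\tau^\infty\beta$. By (15) and Lemma 4.2, $Y\le C\beta=-CY'$, so $Y$ decays exponentially in $\tau$. The Cauchy–Schwarz inequality on unit intervals gives $\int^\infty\sqrt Q\,d\tau<\infty$. Hence $b(t)$ and $w(t)$ have finite length.

The weights are now bounded. Lemma 2.1(d) and (3) give $|\nabla_c\ell|\le C(|\nabla_b\ell|+|\nabla_w\ell|)$ at every point of the trajectory. Since $\dot\theta$ is the gradient at such a point, $|\dot c|\le C(|\dot b|+|\dot w|)$. Thus $\theta(t)$ has finite length, and its limit is critical by (6).

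We recall from [5] why a nonglobal critical point has a positive Hessian eigenvalue. At such a point some $g_e\ne0$, and (4) forces $u=v=0$ for every unit on $e$. Move one of these units to $(u,v)=(\varepsilon,\varepsilon\operatorname{sgn}g_e)$ while keeping $h$ fixed. By (2), the likelihood increases by $|g_e|s''(c)\varepsilon^2+O(\varepsilon^3)$.

Finally, for a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [10, Theorem 2]. Apply this to $\theta\mapsto\theta+\alpha\nabla\ell(\theta)$, or to the time-one map of the flow. ∎

## 5 Three observations and a trap at degree two

Without a finite maximizer, one could still hope that $\ell$ tends to its supremum from almost every initial point. This is false. Diverging visible biases can drag the weights of a saturated unit with them.

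**Proposition 5.1.** *Take four visible units and one hidden unit on each of $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$. For the sample $1010,\ 0101,\ 1111$, there is a trap on which $\ell\to-\frac13\log729$, whereas $\sup\ell=-\frac13\log432$.*

*Proof.* The three empirical pair tables are uniform on $\{01,10,11\}$. The extended maximum-likelihood estimate is the Markov chain with these tables. It gives the observations probabilities $1/6,1/6,1/12$, which determines $\sup\ell$.

Let $p^*$ be the product of the two outer tables, and let $(c,u,v)$ and $J$ belong to the middle unit. The laws $\hat p$ and $p^*$ have the same mean of $T$, except that their means of $x_2x_3$ are $1/3$ and $4/9$. Hence

$$\Delta_*:=-\log9-\ell=D(p^*\|p_\theta)+J/9,$$

where $D$ is relative entropy.

Consider the region $c\ge0$, $u,v\ge4$, $\Delta_*\le\varepsilon$, with $\varepsilon$ small. There $0<J\le9\varepsilon$, the law $p_\theta$ is close to $p^*$, and its mass outside the support of $p^*$ is at most $\Delta_*$. Comparing probabilities inside and outside that support gives

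$$J_{12},J_{34}\le-1,\qquad h_2,h_3\ge\log(1/\Delta_*)-C. \tag{20}$$

For example, $e^{h_2}=p_\theta(0101)/p_\theta(0001)$.

Since $g_{23}$ is close to $-1/9$, equation (4) and Lemma 2.1(a) give $|g_V|+|g_{12}|+|g_{34}|+J\le CG$. The law $p_\theta$ is within a factor $e^{O(J)}$ of the product of its two outer marginals. Those marginals are within $O(G)$ of the empirical tables. Thus $\Delta_*\le CG$, and as long as the trajectory stays in the region,

$$\Delta_*(t)\le C/(t+1/\varepsilon). \tag{21}$$

The cell $x_2=x_3=0$ has mass at most $-1/10$ under $\hat p-p_\theta$. Writing the derivatives in terms of $\sigma(-z)$ gives

$$\partial_c\ell\ge\tfrac1{10}\sigma(-c)-\sigma(-c-4)\ge e^{-c}/40,\qquad |\partial_u\ell-\partial_{b_2}\ell|\le e^{-c-u}, \tag{22}$$

and likewise for $v$ and $b_3$. In particular $e^{c(t)}\ge1+t/40$.

Start with $c>0$, $u>\max(4,b_2)$, $v>\max(4,b_3)$ and $\Delta_*<\varepsilon$. Require also that the outer units have negative weights at $x_2$ and $x_3$. This open set is nonempty: take $J_{12}=J_{34}=-a$ and all $h_i=a$ with $a$ large, and then take $c,u,v$ large with $h$ fixed.

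Follow the trajectory as long as $u,v\ge4$, $u\ge b_2-1$ and $v\ge b_3-1$. By (2) and (20), the outer weights keep their signs. Hence $h_2\le b_2+u\le2u+1$, and (20) gives $e^{-u}\le C\sqrt{\Delta_*}$. For small $\varepsilon$ this keeps $u>4$. By (21) and (22), the total variation of $u-b_2$ is at most

$$C\int_0^\infty(1+t)^{-1}(t+1/\varepsilon)^{-1/2}\,dt,$$

which is less than one for small $\varepsilon$. The same applies to $v$. The inequalities therefore persist for all time, and $\Delta_*\to0$. ∎

## 6 Traps at infinity with three or more inputs

Now allow arbitrary degrees, and call a unit *large* if its degree is at least three. The set $E$ and the statistics $T$ still refer to the units of degree two. Let $p_E$ be the maximum-likelihood law of that pairwise family.

**Theorem 6.1.** *Suppose there is a large unit and the pairwise family has a finite maximizer. Assume that, for every large unit $j$,*

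$$\hat p(x_{S_j}=a)<p_E(x_{S_j}=a)\quad\text{for all }a\in\{0,1\}^{S_j}\text{ with at most one nonzero entry}. \tag{23}$$

*Then there is a trap on which $p_{\theta(t)}\to p_E$ and $c_j\to-\infty$ for every large unit.*

*Proof.* Let $\vartheta$ consist of the visible biases and the parameters of the units of degree at most two. Choose $\vartheta^*$ representing $p_E$ so that each pair has a unit with a nonzero weight. For a zero coefficient, use $(u,v)=(0,1)$. By Lemma 2.1(a), the Jacobian $M$ of $\vartheta\mapsto\eta$ at $\vartheta^*$ is surjective.

Let $2\mu$ be the smallest gap in (23), and put $Z=\sum_{j\text{ large}}e^{c_j}$. Consider the region

$$|\vartheta-\vartheta^*|\le\rho,\qquad Z\le\rho,\qquad e^{w_{ij}}\le\mu/4\quad(j\text{ large}).$$

There the large units contribute $O(Z)$ to $f_\theta$ and to its first derivatives. For small $\rho$, the inequalities (23) hold with $p_\theta$ in place of $p_E$ and gap at least $\mu$. Separate the cell $a=0$ in $\partial_{c_j}\ell$, and the cell with a single one at $i$ in $\partial_{w_{ij}}\ell$. This gives

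$$\partial_{c_j}\ell\le-\mu\sigma(c_j)+\tfrac\mu4e^{c_j}\le-\tfrac\mu4e^{c_j},\qquad \partial_{w_{ij}}\ell\le-\tfrac\mu4e^{c_j+w_{ij}}.$$

So all parameters of the large units decrease, and the trajectory can leave the region only through $\vartheta$.

Put $g=\mathbb E_{\hat p}T-\mathbb E_{p_\theta}T$ and $\Sigma=\operatorname{Cov}_{p_E}(T)$. The gradient in $\vartheta$ is $(M+o(1))^\top g$, where $o(1)$ tends to zero with $\rho$. The gradient in the large units is $O(Z)$, and so is the derivative of $g$ in their parameters. For $\alpha>0$ it follows that

$$g_{k+1}=\big(I-\alpha\Sigma MM^\top+\alpha\,o(1)\big)g_k+O(\alpha Z_k^2).$$

The matrix $\Sigma MM^\top$ is self-adjoint for the norm $\|g\|_*^2=g^\top\Sigma^{-1}g$. Its eigenvalues lie in $(0,P/4]$, because $M$ is surjective and $M^\top\Sigma M$ is the covariance of $\nabla_\vartheta f_\theta$. For small $\rho$ there is thus $\lambda>0$ with

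$$\|g_{k+1}\|_*\le(1-\alpha\lambda)\|g_k\|_*+C\alpha Z_k^2,\qquad Z_{k+1}\le Z_k-\alpha\lambda Z_k^2 .$$

For the flow the corresponding differential inequalities hold. Summation or integration bounds the length of $\vartheta(t)$ by $C(\|g(0)\|_*+Z(0))$. Hence every trajectory starting in the region with $|\vartheta-\vartheta^*|$ and $Z$ sufficiently small remains there. Along it $Z\to0$ and $g\to0$, so $p_{\theta(t)}\to p_E$.

This limit is suboptimal. By (23), a large unit has some cell $a$ with $\hat p(x_{S_j}=a)>p_E(x_{S_j}=a)$. For each $\varepsilon>0$, the function $\varepsilon\mathbf 1\{x_{S_j}=a\}$ is a limit of contributions $s(z_j)$: fix $s(z_j(a))=\varepsilon$ and let $z_j$ decrease ever faster with Hamming distance from $a$. Tilting $p_E$ by this function increases the likelihood for small $\varepsilon$. ∎

**Corollary 6.2.** *Suppose no hidden neighborhood of size two is contained in one of size three. The following are equivalent.*

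(i) *Every hidden degree is at most two.*

(ii) *For all full-support data, almost every trajectory converges to a global maximizer.*

(iii) *For almost all data, there is no trap.*

*If these conditions fail, a sample of size $1+n+|E|$ has a trap, and so do all nearby data laws.*

*Proof.* Theorem 4.3 gives (i)⇒(ii), and (ii)⇒(iii) is immediate.

Suppose there is a large unit. Take once each vector whose set of zeros is empty, a singleton, or a member of $E$. Evaluating the corresponding monomials in $1-x_i$ at these vectors gives an invertible triangular matrix. Their statistics $T$ therefore span a full-dimensional simplex, so $p_E$ is finite and positive.

The left sides of (23) vanish. Indeed, an observation in one of these cells would have at least three zeros, or would have two zeros forming a member of $E$ inside a neighborhood of size three. Both hypotheses of Theorem 6.1 are open conditions on $\hat p$. ∎

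**Corollary 6.3.** *Let $n\ge3$. Suppose every observation in a sample has at least two ones and no coordinate is constant. Then, for every $m\ge1$, the fully connected machine has a trap on which its visible law converges to the product of the empirical marginals.*

*Proof.* Here $E$ is empty, $p_E$ is that positive product law, and the left sides of (23) vanish. ∎

## 7 Finite attainment at higher degree

Parameters may also diverge because no finite maximizer exists. Beyond degree two this can happen for full-support data. We first decide when it does at degree at most three.

Let $\mathcal K$ consist of the pairs and triples contained in hidden neighborhoods, and put $\chi_A=\prod_{i\in A}(2x_i-1)$. The model lies in the *hierarchical family* of all laws whose logarithm is an affine function plus $\sum_{A\in\mathcal K}\psi_A\chi_A$. The visible biases control the affine part freely.

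**Lemma 7.1.** *The contributions $(\psi_{12},\psi_{13},\psi_{23},\psi_{123})$ of a unit on $\{1,2,3\}$ form the union of the three pair axes and the four open cones*

$$\mathcal C_\epsilon=\{\epsilon_e\psi_e>|\psi_{123}|\text{ for }e=12,13,23\},\qquad \epsilon_e=\pm1,\quad \epsilon_{12}\epsilon_{13}\epsilon_{23}=1 .$$

*Proof.* The numbers $4(\psi_{12}\pm\psi_{123})$ are $J(c+w_3,w_1,w_2)$ and $J(c,w_1,w_2)$. By (2), nonzero weights give a point of $\mathcal C_\epsilon$ with $\epsilon_{ik}=\operatorname{sgn}(w_iw_k)$. Units with a zero weight give exactly the pair axes.

Conversely, a point of $\mathcal C_\epsilon$ defines a positive $2\times2\times2$ table that is strictly log-supermodular after relabeling states. Every log-supermodular table of this format is a sum of two nonnegative rank-one tables [2, Theorem 1.1]. A zero entry in a factor would make a $2\times2$ slice singular, contrary to strictness. The factors are therefore positive, and the logarithm of the table is an affine function plus one finite softplus. ∎

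Call a pair in $\mathcal K$ *exposed* if it is not in $E$. A *closed sheet* is a nonempty set of degree-three units, connected through shared pairs, with the following property. Each pair of a member is exposed and lies in exactly two degree-three units of the architecture, both in the set.

**Theorem 7.2.** *For hidden degree at most three, the following are equivalent.*

(i) *A finite maximizer exists for all full-support data.*

(ii) *A finite maximizer exists for almost all data.*

(iii) *The model is the whole hierarchical family.*

(iv) *Every exposed pair lies in at least two degree-three units, and the size of every closed sheet is divisible by four.*

*Proof.* A *signing* chooses one cone $\mathcal C_\epsilon$ for each degree-three unit. Call it *balanced* if every exposed pair receives both signs. We show that each condition is equivalent to the existence of a balanced signing.

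*Representation.* Given a balanced signing, divide each desired triple coefficient among its units. Give these units pair coefficients of the prescribed signs and sufficiently large modulus. On an exposed pair their sum can be any real number. On any other pair a degree-two unit corrects the sum. Thus (iii) holds, and clearly (iii)⇒(i)⇒(ii).

*Nonattainment.* At a finite global maximizer, all scores of the hierarchical family vanish. This is clear for the nodes, for the pairs in $E$, and for the pairs and triple of a unit in an open cone. Suppose a unit lies on an axis, say with $\psi_{12}\ne0$. It can move in every direction $d$ with

$$\epsilon_{13}d_{13},\ \epsilon_{23}d_{23}>|d_{123}|\quad\text{for some signs with}\quad\epsilon_{13}\epsilon_{23}=\operatorname{sgn}\psi_{12}.$$

These directions form a nonempty open set invariant under negation, so the four scores vanish. A unit at the origin can move along the axes and into the cones, and these directions positively span $\mathbb R^4$. Hence a finite maximizer must represent the hierarchical maximum-likelihood law.

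Now suppose no signing is balanced. Each degree-three unit lies in the closure of a cone, so every parameter point is compatible with some signing. Some exposed pair $e$ receives only one sign, and then $|\psi_e|\ge|\psi_A|$ for every triple $A\supset e$ in $\mathcal K$. The model therefore misses the open set where all triple coefficients exceed one and all pair coefficients lie in $(-1,1)$. The hierarchical estimate depends continuously on full-support data and fixes the laws of the family. So a nonempty open set of data has no finite maximizer, and (ii) fails.

*Parity.* A balanced signing needs two units on each exposed pair. A closed sheet of size $k$ has $3k/2$ pairs, each with opposite signs. The product of all its signs must be one, so $4\mid k$. Thus (iv) is necessary.

Assume (iv). For each exposed pair, choose two units containing it and join them by an edge. This gives a multigraph of maximum degree at most three on the degree-three units. A 3-regular component has no bridge. Otherwise the triangles on one side of the bridge would have a single pair as their boundary modulo two, although every vertex has even degree in a boundary.

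Choose the edges so as to minimize the number of 3-regular components. Suppose such a component has an edge $jj'$ whose pair lies in a third unit $j''$. Then $j''$ has degree less than three in the multigraph, so it belongs to another component. Replacing $jj'$ by $jj''$ merges the two components and leaves $j'$ with degree two, contrary to minimality. Every 3-regular component is therefore a closed sheet.Put opposite signs at the two ends of each edge, and arbitrary signs on the unused incidences between units and pairs. Flipping both signs of an edge reverses the sign products at its two endpoints. Using a spanning tree, we can make the product one at every unit of a component except a chosen root. If the component is not 3-regular, choose a root with an unused incidence and correct its product there. If it is 3-regular of size $k$, the remaining product is $(-1)^{3k/2}=1$. The resulting signing is balanced. ∎

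For example, put one hidden unit on each triangle of a triangulated closed connected surface. Finite attainment for all full-support data holds exactly when the number of triangles is divisible by four. It holds for the tetrahedron and the octahedron, and fails for the triangular bipyramid. All three have traps, by Corollary 6.2.

For fully connected machines, attainment fails up to an exponential width.

**Proposition 7.3.** *If $m\ge1$ and $(m+1)n\le2^{n-1}$, the fully connected machine has full-support data with no finite maximizer.*

*Proof.* The fully connected model on $n-1$ visible units has dimension $\min\{2^{n-1}-1,(m+1)n-1\}$ [11]. Under our hypothesis this equals its number of parameters. In exponentiated coordinates, the parameters at which the differential is not injective or $w_{11}=0$ form a semialgebraic set of smaller dimension. Choose a law $\pi$ in the model outside the image of this set. Its fiber is discrete and semialgebraic, hence finite. Let $\Lambda$ be the maximum of $b_1+\sum_j\max(w_{1j},0)$ over this fiber.

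Consider any finite machine on $n$ visible units whose conditional law given $x_n=0$ is $\pi$. At $x_2=\dots=x_{n-1}=0$ and $x_n=1$, the log odds of $x_1$ are

$$b_1+\sum_j[s(c_j+w_{nj}+w_{1j})-s(c_j+w_{nj})]<\Lambda .$$

Now take the fiber point attaining $\Lambda$. Send $w_{nj}$ to $+\infty$ when $w_{1j}>0$ and to $-\infty$ otherwise, adjusting $b_n$ so that $x_n$ has mean $1/2$. The conditional law given $x_n=1$ tends to a positive product law with log odds $\Lambda$. The limiting joint law has full support and lies in the closure of the model, but not in the model. Take it as $\hat p$. ∎

## 8 Consequences and limitations

At hidden degree at most two, the existence of a finite maximizer is enough to make exact gradient ascent globally convergent from almost every initial point. This holds with cycles, repeated units and singular maximizing fibers. At higher degree, expressive power gives no such guarantee. On three visible units, three or more fully connected hidden units represent every positive law, by Theorem 7.2. Yet one open set of data has traps at all these widths.

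The results have four limitations.

1. Corollary 6.2 leaves open the architectures with a neighborhood of size two inside one of size three. The obstruction to our construction is real: matching the table of that pair makes (23) impossible.
2. Finite attainment at degree four or more is decided only in the range of Proposition 7.3.
3. The traps constructed here may be far from the origin, and no lower bound on their probability under a standard initialization is claimed. Likewise, Theorem 4.3 gives no convergence time uniform in the initial point.
4. The dynamical statements concern exact Euclidean gradients in the coordinates (1). They do not cover stochastic gradients or contrastive divergence.
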